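\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bL}{\bm L}
\newcommand{\bU}{\bm U}
\newcommand{\bW}{\bm W}
\newcommand{\bQ}{\bm Q}
\newcommand{\tQ}{\widetilde{\bm Q}}
\newcommand{\hQ}{\widehat{\bm Q}}
\newcommand{\hA}{\widehat{\bm A}}
\newcommand{\hG}{\widehat{\bm \Gamma}}
\newcommand{\eps}{\bm\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

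\title{\bf An elementary proof of consistency for Wasserstein multivariate auto-regressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the auto-regressive model of Jiang and Bigot for several time series of probability measures on $[0,1]$. Their main theorem is the consistency of the least squares estimator of the coefficient matrix, computed under simplex constraints from data centered at their empirical Fr\'echet means. We give a short, self-contained proof based on monotonicity. The stationary solution is squeezed between two trajectories whose expected gap is known exactly, and the error due to empirical centering is given by an identity. The theory of iterated random functions is not needed. The proof also removes the Lipschitz condition on the noise, relaxes the contraction condition to a spectral radius below one, and gives the rate $T^{-1/2}$ for a sample of length $T$.
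\end{abstract}

\section{Introduction}

A distributional time series records a probability distribution at each date, such as the age distribution of a country year after year. These observations cannot be added or rescaled like vectors, so auto-regressive (AR) models for them are often built on the geometry of the Wasserstein space. For a single series, \citet{CLM} and \citet{ZKP} regress in a tangent space, whereas \citet{ZM} and \citet{GP} compose random transport maps. \citet{JB} extended the second approach to $N$ series. Like a vector AR model, their model has an $N\times N$ coefficient matrix $A$. Their main result, Theorem~5.1, is the consistency of a constrained least squares estimator of $A$.

Two features make this result harder than its Euclidean counterpart. First, the noise acts by composition, so the recursion does not unroll into a linear filter of independent innovations. \citet{ZM}, \citet{GP} and \citet{JB} all handle this with the theory of iterated random functions of \citet{WS}. In the multivariate model, the required contraction comes from a Lipschitz condition on the noise and a matching bound on $\|A\|_2$.

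Second, the centering also acts by composition: each observed quantile function is composed with the inverse of the average quantile function. For one series, \citet[Theorem~2]{ZM} obtain an error $O_p(\tau+T^{-1/2})$, where $\tau$ is the largest expected $\mathcal L^1$ error of an estimated transport map and is bounded separately. \citet{DJLS} prove asymptotic normality when the maps themselves are observed. For several series, \citet{JB} give no rate, and indicate that one would call for more regular noise. We know of no proof of their theorem other than their own.\footnote{Numbering follows the arXiv version with the title given in the references. Its proofs are in a supplement that we have not consulted, and our account of its method is based on its main text.}

\subsection{Main contributions}

We prove the consistency theorem of Jiang and Bigot, together with the existence, uniqueness and stationarity theorems behind it. Each of the two difficulties is settled by one observation about order.
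\begin{enumerate}
\item The recursion preserves order and is affine in expectation. Every trajectory therefore lies between those started from the constants $0$ and $1$, whose expected gap after $n$ steps is exactly $A^n(1,\dots,1)^\top$. This gives the stationary solution, its uniqueness and the law of large numbers that we need.
\item At a given point, replacing the population mean by the empirical mean moves all centered observations of a series in the same direction. The average absolute error is then the absolute value of the average error, which is explicit. There is no need to estimate an inverse function or a modulus of continuity.
\end{enumerate}
What remains is a conditional variance computation and the usual comparison of the least squares criterion at the estimator and at the true value. The assumptions come out weaker than the original ones, and the same argument gives the rate $T^{-1/2}$.

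The model, the estimator and the relation $\Gamma(1)=A\Gamma(0)$ below are due to \citet{JB}. Monotone iteration from the remote past goes back to \citet{Loynes}, and squeezing between extreme trajectories is the device of \citet{PW}. Contraction in $\mathcal L^1$ is used for transport models by \citet{ZM}, and spectral radius conditions for multivariate random iterations by \citet{DT}. Approximation by functions of finitely many innovations is a classical way to bound covariances; see \citet{HK} for functional data. Our contributions are the exact evaluation of the gap in this model and the centering identity of Proposition~\ref{prop:center}, which we have not found in the literature. The proofs use no result from the papers just cited.

\subsection{Organization of the paper}

Section~\ref{sec:back} collects a few facts on quantile functions. Section~\ref{sec:model} presents the model and its stationary solution. Section~\ref{sec:est} states the centering identity and the consistency theorem. Complete proofs are in Appendix~\ref{sec:proofs}.

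\section{Background on quantile functions and Fr\'echet means}\label{sec:back}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{Leb}$ for the inner product and norm of $\mathcal L^2([0,1])$, and $\|\cdot\|_1$ for the norm of $\mathcal L^1([0,1])$. For functions bounded by $1$ in absolute value,
\begin{equation}\label{eq:product}
|\langle f,g\rangle-\langle f',g'\rangle|\le\|f-f'\|_1+\|g-g'\|_1 .
\end{equation}
Vector norms are $|\cdot|_1$ and $|\cdot|_2$, and $1_N=(1,\dots,1)^\top$. Inequalities between tuples of functions are understood componentwise and pointwise. Random objects are printed in bold.

A probability measure on $[0,1]$ with cumulative distribution function (cdf) $F$ has quantile function $Q(u)=\inf\{x\in[0,1]:F(x)\ge u\}$. The Wasserstein distance between two measures is the $\mathcal L^2$ distance between their quantile functions. Hence the Fr\'echet mean of a random measure with quantile function $\bQ$ has quantile function $\E\bQ$, and empirical Fr\'echet means are obtained by averaging quantile functions \citep{PZ}.

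Let $\cC$ be the set of continuous nondecreasing maps from $[0,1]$ onto $[0,1]$. It is closed under convex combinations and, by dominated convergence, under expectations. If $F$ is strictly increasing on $[0,1]$, then $Q\circ F=id$, so the monotone map $Q$ is onto and belongs to $\cC$. Conversely, any $Q\in\cC$ is the quantile function of the cdf $F(x)=\max\{u:Q(u)\le x\}$, and
\begin{equation}\label{eq:inverse}
Q\circ F=id\quad\text{on }[0,1].
\end{equation}
The measures may have atoms.

\section{The Wasserstein multivariate AR model}\label{sec:model}

\subsection{Centering}\label{sec:centering}

Let $\bm\mu_t^i$, $i=1,\dots,N$, be series of random probability measures with quantile functions $\bQ_{i,t}$. The first three assumptions below are those of \citet{JB}.

\begin{assump}\label{as:mean}
The Fr\'echet mean $\mu_{i,\oplus}$ of $\bm\mu^i_t$ does not depend on $t$.
\end{assump}
\begin{assump}\label{as:cdf}
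Each $\bm\mu^i_t$ is carried by $[0,1]$, and its cdf is strictly increasing on that interval.
\end{assump}

With $F_{i,\oplus}$ the cdf of $\mu_{i,\oplus}$, the centered observations are
\[
\tQ_{i,t}=\bQ_{i,t}\circ F_{i,\oplus}.
\]
By \eqref{eq:inverse}, $\E\tQ_{i,t}(p)=p$ for all $p\in[0,1]$. Moreover,
\begin{equation}\label{eq:inC}
\tQ_{i,t}\in\cC\quad\text{almost surely.}
\end{equation}
Indeed, this nondecreasing function can jump only at the atoms of $\mu_{i,\oplus}$, which form a fixed countable set. At each of them the jump is nonnegative and has expectation zero. The values at $0$ and $1$ lie in $[0,1]$ and have expectations $0$ and $1$, so they equal $0$ and $1$ almost surely.

\subsection{The model in terms of quantile functions}

\begin{assump}\label{as:simplex}
Each row of $A$ belongs to $B^1_+=\{b\in\mathbb R^N: b\ge0,\ |b|_1\le1\}$.
\end{assump}

\begin{definition}[\citealp{JB}]\label{def:model}
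Let $\eps_{i,t}$, $1\le i\le N$, $t\in\mathbb Z$, be independent copies of a random nondecreasing map\footnote{We take $\eps(x)$ jointly measurable in the sample point and in $x$. This is automatic for the extended quantile functions of \citet{JB}, whose values are limits of one-sided local averages.} $\eps:[0,1]\to[0,1]$ such that $\E\eps(x)=x$ for all $x$ and $\mathbb P(\eps=id)<1$. The series follow the Wasserstein multivariate AR model if $\tQ_t=(\tQ_{i,t})_{i=1}^N$ solves
\begin{equation}\label{eq:system}
\bX_t=\bm\Phi_t(\bX_{t-1}),\qquad
[\bm\Phi_t(X)]_i=\eps_{i,t}\circ\Big[id+\sum_{j=1}^NA_{ij}(X_j-id)\Big].
\end{equation}
\end{definition}

The condition $\mathbb P(\eps=id)<1$ is the nondegeneracy required in the footnote to the original Definition~4.1. Without it, stationary data would not depend on $A$.

The states of \eqref{eq:system} are $N$-tuples of nondecreasing maps from $[0,1]$ to $[0,1]$. Such maps agree almost everywhere with quantile functions, and a solution is only required to satisfy \eqref{eq:system} almost surely and almost everywhere. By Assumption~\ref{as:simplex}, the bracket in \eqref{eq:system} is a convex combination of $id,X_1,\dots,X_N$. Thus $\bm\Phi_t$ maps states to states and preserves their order. We write $\eps_t=(\eps_{i,t})_{i=1}^N$.

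\subsection{Existence, uniqueness and stationarity}

\begin{assump}\label{as:radius}
The spectral radius of $A$ satisfies $\rho(A)<1$.
\end{assump}

This replaces Assumptions~4 and~5 of \citet{JB}, which ask for a constant $\kappa>0$ such that
\begin{equation}\label{eq:old}
\E[\eps(x)-\eps(y)]^2\le\kappa^2(x-y)^2\quad\text{for all }x,y\in[0,1],\qquad \|A\|_2<1/\kappa .
\end{equation}
Since $\eps(0)=0$ and $\eps(1)=1$ almost surely, \eqref{eq:old} forces $\kappa\ge1$ and hence $\rho(A)\le\|A\|_2<1$. So Assumption~\ref{as:radius} is weaker. Put
\[
a_n=\max_i\,[A^n1_N]_i,\qquad K=\sum_{n\ge0}a_n .
\]
Under Assumptions~\ref{as:simplex} and~\ref{as:radius}, the sequence $a_n$ is nonincreasing and $1\le K<\infty$.

\begin{theorem}\label{thm:exist}
Under Assumptions~\ref{as:simplex} and~\ref{as:radius}, system \eqref{eq:system} has a solution $(\bX_t)_{t\in\mathbb Z}$ with the following properties.
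\begin{enumerate}
\item $\bX_t$ is a fixed measurable function of $(\eps_t,\eps_{t-1},\dots)$, and $\E\bX_{i,t}=id$. The process is strictly stationary and second order stationary in $\mathcal L^2([0,1])^N$.
\item If random states $\bm S_{t-n},\dots,\bm S_t$ follow the recursion \eqref{eq:system}, then $\E\|\bm S_{i,t}-\bX_{i,t}\|_1\le a_n$ for all $i$. In particular, every solution indexed by $\mathbb Z$ is almost surely equal to $(\bX_t)$.
\end{enumerate}
\end{theorem}

This contains Theorems~4.2 and~4.3 of \citet{JB}. From now on, $\bX_t$ denotes this solution, $\pi$ its marginal law, and $\bY_{i,t}=\bX_{i,t}-id$. For $h\in\{0,1\}$, define the matrix $\Gamma(h)$ by
\[
[\Gamma(h)]_{jl}=\E\langle\bY_{j,t+h},\bY_{l,t}\rangle .
\]
Estimation will rely on two further properties of the solution.

\begin{prop}\label{prop:var}
Under Assumptions~\ref{as:simplex} and~\ref{as:radius}, let $\bW_t$ be either $\bY_{i,t}(p)$ or $\langle\bY_{j,t+h},\bY_{l,t}\rangle$, with $i,j,l,p$ and $h\in\{0,1\}$ fixed. The average of $T$ consecutive terms of $(\bW_t)$ has variance at most $9K/T$.
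\end{prop}

\begin{prop}\label{prop:gamma}
Under Assumptions~\ref{as:simplex} and~\ref{as:radius}, $\Gamma(1)=A\Gamma(0)$. If $\pi$ is the law of a random element of $\cC^N$, then $\Gamma(0)$ is positive definite.
\end{prop}

By \eqref{eq:inC}, the condition on $\pi$ holds whenever $\pi$ is the law of centered observations.

\section{Estimation of the coefficient matrix}\label{sec:est}

Suppose that the measures $\bm\mu^i_t$ are observed for $t=0,\dots,T$. Let $\bar{\bm F}_i$ be the cdf of the empirical Fr\'echet mean of series $i$, whose quantile function is $T^{-1}\sum_{t=1}^T\bQ_{i,t}$. The empirically centered observations are
\[
\hQ_{i,t}=\bQ_{i,t}\circ\bar{\bm F}_i .
\]
The estimator of \citet{JB} is defined row by row:
\begin{equation}\label{eq:lse}
\hA_{i:}\in\argmin_{b\in B^1_+}\ \frac1T\sum_{t=1}^T\Big\|\hQ_{i,t}-id-\sum_{j=1}^Nb_j(\hQ_{j,t-1}-id)\Big\|_{Leb}^2 .
\end{equation}
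Ties may be broken in any measurable way. The effect of using $\bar{\bm F}_i$ in place of $F_{i,\oplus}$ can be computed exactly.

\begin{prop}\label{prop:center}
Under Assumptions~\ref{as:mean} and~\ref{as:cdf}, for every $i$ and every $p\in[0,1]$,
\begin{equation}\label{eq:center}
\frac1T\sum_{t=1}^T\big|\hQ_{i,t}(p)-\tQ_{i,t}(p)\big|=\Big|\frac1T\sum_{t=1}^T\tQ_{i,t}(p)-p\Big| .
\end{equation}
\end{prop}

As for a real-valued series, the average centering error is the absolute value of the sample mean of the correctly centered data. This holds however steep or flat the quantile functions are. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\bm\mu^i_t$, $1\le i\le N$, $0\le t\le T$, satisfy Assumptions~\ref{as:mean} and~\ref{as:cdf}. Suppose that $\tQ_0$ has law $\pi$ and that $\tQ_0,\dots,\tQ_T$ follow \eqref{eq:system}, where $A$ satisfies Assumptions~\ref{as:simplex} and~\ref{as:radius}. Then, in Frobenius norm,
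\[
\E\|\hA-A\|_F\le\frac{C}{\sqrt T}\qquad\text{for all }T\ge1,
\]
where $C$ depends only on $A$ and the law of $\eps$. In particular, $\hA\to A$ in probability.
\end{theorem}

Since \eqref{eq:old} implies Assumption~\ref{as:radius}, this contains Theorem~5.1 of \citet{JB} in full. It also shows that no additional regularity of the noise is needed for a rate.

\section{Conclusion}

The stationarity of the Wasserstein multivariate AR model and the consistency of its least squares estimator both follow from monotonicity. A difference of known sign can be averaged without losing its absolute value. Applied to the expectation over the noise, this gives the stability of the recursion. Applied to the average over time, it gives the cost of centering. We have kept the original setting of fully observed distributions and fixed $N$, and have not tried to optimize the dependence of $C$ on $N$.

\appendix
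\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exist}}

Start from the constant states $\bL^0_t\equiv0$ and $\bU^0_t\equiv1_N$, and set
\[
\bL^{n+1}_t=\bm\Phi_t(\bL^n_{t-1}),\qquad \bU^{n+1}_t=\bm\Phi_t(\bU^n_{t-1}).
\]
Then $\bL_t^n$ and $\bU_t^n$ depend only on $\eps_{t-n+1},\dots,\eps_t$. Since $\bm\Phi_t$ preserves order, induction on $n$ gives $\bL^n_t\le\bL^{n+1}_t\le\bU^{n+1}_t\le\bU^n_t$. If a state $\bm V$ is independent of $\eps_t$, the condition $\E\eps(x)=x$ gives
\[
\E\,\bm\Phi_t(\bm V)(p)-p1_N=A\big(\E\bm V(p)-p1_N\big).
\]
Iterating, we obtain for every $p\in[0,1]$
\begin{equation}\label{eq:gap}
\E\bL^n_t(p)=p1_N-pA^n1_N,\qquad \E\big[\bU^n_t(p)-\bL^n_t(p)\big]=A^n1_N .
\end{equation}

Let $\bX_t=\lim_n\bL^n_t$, an increasing pointwise limit of states. Both $\bX_t$ and $\bm\Phi_t(\bX_{t-1})$ lie between $\bL^n_t$ and $\bU^n_t$ for every $n$. As $A^n\to0$, \eqref{eq:gap} shows that they agree almost surely at each $p$, and that $\E\bX_{i,t}(p)=p$. By Fubini's theorem, $(\bX_t)$ is a solution. It is a fixed measurable function of the shifted noise sequence, so it is strictly stationary. It is bounded, so its mean and auto-covariance operators exist and do not depend on $t$.

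Finally, $0\le\bm S_{t-n}\le1_N$ implies $\bL^n_t\le\bm S_t\le\bU^n_t$ almost everywhere. Hence $|\bm S_t-\bX_t|\le\bU^n_t-\bL^n_t$, and integrating \eqref{eq:gap} gives the bound $a_n$. Uniqueness follows by letting $n\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

We have $|\bW_s|\le1$, and $\bW_s$ depends only on the noise up to time $s+1$. Let $t=s+1+n$ with $n\ge0$. In the definition of $\bW_t$, replace $\bX_t$ by $\bL^n_t$ and $\bX_{t+h}$ by $\bL^{n+h}_{t+h}$. The resulting variable $\bW'_t$ depends only on the noise after time $s+1$, so it is independent of $\bW_s$. By \eqref{eq:product} and \eqref{eq:gap}, $\E|\bW_t-\bW'_t|\le2a_n$. Therefore
\[
|\Cov(\bW_s,\bW_t)|=\big|\E\big[(\bW_s-\E\bW_s)(\bW_t-\bW_t')\big]\big|\le4a_n .
\]
Summing the covariances bounds the variance of the average by $(1+8K)/T\le 9K/T$. \qed

\subsection{Proof of Proposition~\ref{prop:gamma}}

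Put $\sigma^2(x)=\Var\eps(x)$ and $\bZ_i=id+\sum_jA_{ij}\bY_{j,0}$. Given $\bX_0$, the variables $\bX_{i,1}(p)=\eps_{i,1}(\bZ_i(p))$, $i=1,\dots,N$, are independent, with means $\bZ_i(p)$ and variances $\sigma^2(\bZ_i(p))$. Thus, for every $v\in\mathbb R^N$,
\[
\E[\bY_1(p)\mid\bX_0]=A\bY_0(p),\qquad
\E\big[(v^\top\bY_1(p))^2\mid\bX_0\big]\ge\sum_{i=1}^Nv_i^2\,\sigma^2(\bZ_i(p)).
\]
Multiply the first relation on the right by $\bY_0(p)^\top$. Taking expectations in both relations and integrating over $p$ gives
\begin{equation}\label{eq:gamma}
\Gamma(1)=A\Gamma(0),\qquad v^\top\Gamma(0)v\ge\sum_{i=1}^Nv_i^2\ \E\int_0^1\sigma^2(\bZ_i(p))\,dp .
\end{equation}

The function $\sigma^2(x)=\E[\eps(x)^2]-x^2$ is continuous, because $0\le\E[\eps(y)^2-\eps(x)^2]\le2(y-x)$ for $x\le y$. It is not identically zero: otherwise $\eps$ would almost surely fix every rational point, and so equal $id$ by monotonicity.

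The expectations in \eqref{eq:gamma} depend on $\bX_0$ only through its law $\pi$, so we may compute them with $\bX_0\in\cC^N$. Then the convex combination $\bZ_i$ is continuous and onto $[0,1]$. Hence $\sigma^2\circ\bZ_i$ is continuous, nonnegative and not identically zero. Each integral in \eqref{eq:gamma} is therefore positive. \qed

\subsection{Proof of Proposition~\ref{prop:center}}

Each $\bQ_{i,t}$ is nondecreasing, and the points $\bar{\bm F}_i(p)$ and $F_{i,\oplus}(p)$ do not depend on $t$. The differences
\[
\hQ_{i,t}(p)-\tQ_{i,t}(p)=\bQ_{i,t}(\bar{\bm F}_i(p))-\bQ_{i,t}(F_{i,\oplus}(p)),\qquad t=1,\dots,T,
\]
are therefore all nonnegative or all nonpositive. So the absolute value on the left of \eqref{eq:center} can be moved outside the sum. It remains to note that $T^{-1}\sum_{t=1}^T\hQ_{i,t}(p)=p$, which is \eqref{eq:inverse} for the empirical Fr\'echet mean. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

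Let $(\bX_t)$ be the stationary solution driven by the same noise as the data. If the noise is given only for $1\le t\le T$, complete it with independent copies. For $h\in\{0,1\}$, set
\[
[\hG(h)]_{jl}=\frac1T\sum_{t=0}^{T-1}\langle\hQ_{j,t+h}-id,\ \hQ_{l,t}-id\rangle,
\qquad
\bm e=\max_{h,j,l}\big|[\hG(h)-\Gamma(h)]_{jl}\big| .
\]

\emph{Step 1: $\E\bm e=O(T^{-1/2})$.} Let $\bm\Delta_i=T^{-1}\sum_{t=0}^T\|\hQ_{i,t}-\bX_{i,t}\|_1$. Bound the term $t=0$ by $1$. For the other terms, insert $\tQ_{i,t}$ and integrate \eqref{eq:center}:
\begin{align*}
\bm\Delta_i&\le\frac1T+\Big\|\frac1T\sum_{t=1}^T\tQ_{i,t}-id\Big\|_1+\frac1T\sum_{t=1}^T\|\tQ_{i,t}-\bX_{i,t}\|_1\\
&\le\frac1T+\Big\|\frac1T\sum_{t=1}^T\bY_{i,t}\Big\|_1+\frac2T\sum_{t=1}^T\|\tQ_{i,t}-\bX_{i,t}\|_1 .
\end{align*}
In the last line, the second term has expectation at most $3\sqrt{K/T}$ by Proposition~\ref{prop:var}. The third has expectation at most $2K/T$ by Theorem~\ref{thm:exist} with $n=t$. By \eqref{eq:product},
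\[
\big|[\hG(h)-\Gamma(h)]_{jl}\big|\le\bm\Delta_j+\bm\Delta_l+\Big|\frac1T\sum_{t=0}^{T-1}\langle\bY_{j,t+h},\bY_{l,t}\rangle-[\Gamma(h)]_{jl}\Big| .
\]
The last term has expectation at most $3\sqrt{K/T}$, again by Proposition~\ref{prop:var}. Summing over $h,j,l$ gives $\E\bm e\le C'/\sqrt T$, where $C'$ depends only on $N$ and $K$.

\medskip
\emph{Step 2: the estimation error is at most a constant times $\bm e$.} Since $\tQ_0$ has law $\pi$, \eqref{eq:inC} and Proposition~\ref{prop:gamma} show that the smallest eigenvalue $\lambda$ of $\Gamma(0)$ is positive. Fix $i$ and consider the row vector $\bm\delta=\hA_{i:}-A_{i:}$, which satisfies $|\bm\delta|_1\le2$. Up to a term free of $b$, the criterion in \eqref{eq:lse} is $b\,\hG(0)b^\top-2[\hG(1)]_{i:}b^\top$. Its value at $\hA_{i:}$ is at most its value at $A_{i:}\in B^1_+$, so
\[
\bm\delta\,\hG(0)\bm\delta^\top\le2\,[\hG(1)-A\hG(0)]_{i:}\,\bm\delta^\top\le4\bm e|\bm\delta|_1 .
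\]
The second inequality uses $\Gamma(1)=A\Gamma(0)$ and $|A_{i:}|_1\le1$. Consequently,
\[
\lambda|\bm\delta|_2^2\le\bm\delta\,\Gamma(0)\bm\delta^\top\le4\bm e|\bm\delta|_1+\bm e|\bm\delta|_1^2\le6\sqrt N\,\bm e\,|\bm\delta|_2 .
\]
This holds for every row, so $\|\hA-A\|_F\le6N\bm e/\lambda$. Step~1 gives the stated bound, and Markov's inequality gives convergence in probability. \qed

\end{document}
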